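# Exploring Every Option Almost as Fast as Possible: An Approximation Scheme for Ex-Ante Incentive Compatible Recommendation

Claude

*Autonomous unpublished manuscript*

# Abstract

A recommender learns the value of an option only when someone tries it, and users stay only if they expect to do at least as well as they would alone. I study how few users are needed to explore every option under this ex-ante constraint. Green [2014] stated that a greedy policy is optimal for a restricted class of priors. I first show that, even within this class, the greedy policy can need almost twice as many users as necessary. The main result removes the restriction. For every fixed $\varepsilon>0$, a polynomial-time algorithm finds an exactly incentive compatible randomized policy that needs at most $1+\varepsilon$ times the optimal number of users. It applies to all independent, finitely supported priors in which one option has the highest mean and sometimes falls below the second-highest mean.

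# Chapter 1

## 1.1 Introduction

A book club or meal-kit service chooses what its subscribers receive. It can learn whether a new item is good only by sending it to someone, and that subscriber would usually prefer a proven favorite. The service can nevertheless experiment, because what it has already learned makes subscribing worthwhile on average. Each experiment uses up some of this advantage, and may create more for the future.

Green [2014] modeled this situation with $N$ options of fixed but unknown value. Each agent commits to following the center's recommendation before seeing it, and the center wants to explore all options within as few agents as possible in the worst case. Green's main result (his Theorem 4.2.1) says that it is optimal to explore greedily by gain-to-cost ratio, under two hypotheses. The alternatives to the ex-ante best option must be *orderable*, meaning ranked in the increasing convex order, and some optimal policy must explore them in that order. He verified the second hypothesis only for identically distributed alternatives.

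I give a guarantee that needs neither hypothesis. Suppose the priors are independent and finitely supported, and the unique ex-ante best option sometimes falls below the second-highest mean. Then, for each fixed $\varepsilon>0$, **an incentive compatible policy within a factor $1+\varepsilon$ of optimal can be computed in polynomial time** (Theorem 5.3.1). There is no additive loss, and no agent's constraint is relaxed. The policy is randomized, and the degree of the polynomial grows very quickly as $\varepsilon$ shrinks.

Chapter 2 gives the model. Chapter 3 shows that Green's theorem is false as stated: with identically distributed alternatives, greedy can need $2N-1$ agents when $N+1$ suffice. It then shows how to repair incentives by slowing a policy down. Chapter 4 approximates short stretches of any policy by decision trees from a polynomial-size list. Chapter 5 joins these trees and proves the main theorem. Chapter 6 lists open questions, and Appendix A treats continuous priors.

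## 1.2 Related Work

Kremer et al. [2014] introduced the problem and found the welfare-optimal policy for two options. Most later work uses their ex-interim constraint, under which an agent may deviate after hearing the recommendation. Mansour et al. [2015] explore many options by hiding each experiment among a group of agents. Cohen and Mansour [2019] find an optimal policy when every option but the first takes values in $\{-1,+1\}$. Sellke and Slivkins [2021] determine the time to sample every option up to a polynomial, for noisy rewards and independent priors with variance bounded below. My results concern only Green's weaker ex-ante constraint. For it, I know of no earlier constant-factor guarantee with general independent priors.

Bahar et al. [2020] also compare recommendations with a default option. They impose the comparison after every history and maximize welfare, whereas here it holds on average and the objective is time.

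Several tools are borrowed. The surplus/cost accounting is Green's. Coordinating exploration through one uniform random number appears in Cohen and Mansour [2019]. Grouping adaptive decisions into batches, and enumerating batches by numerical signatures, comes from Bhalgat et al. [2011], Li and Yuan [2013], and Fu et al. [2018]. I also use state trimming (see Woeginger [2000]), shifting (Hochbaum and Maass [1985]), and a separation argument like that of Carr and Vempala [2002].

Those batching results optimize one expected reward. Here there is a constraint for each agent, the surplus can grow exponentially, and every option must be explored in every realization. Handling these together is the main work of the paper.

# Chapter 2

## 2.1 Notation and Model

There are $N\ge2$ options with independent values $\mathcal O_1,\dots,\mathcal O_N$, each drawn once, with finite means $\mu_1>\mu_2\ge\dots\ge\mu_N$. Agents arrive in sequence. A *policy* uses the history and private randomness to recommend an option to each agent, after which the center learns that option's value.

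A policy is *incentive compatible* (IC) if each agent's recommendation has expected value at least $\mu_1$. Its *time* is the least number of agents by which all options have almost surely been explored. Let $T^*$ be the least time of an IC policy. I assume throughout that $P(\mathcal O_1<\mu_2)>0$, or equivalently
$$\sigma:=E(\mu_2-\mathcal O_1)^+>0.$$
For continuous priors this is Green's exploration possibility condition.

Agent 1 must receive option 1. A *schedule* describes what follows. In each *step* it either explores a new option $i_t$, or *idles* by recommending the best known option. An instruction to explore a known option is treated as idling. With $V_t$ the best value known before step $t$, define the *surplus*, *cost*, and *positive cost* by
$$S_t=E V_t-\mu_1,\qquad C_t=E[V_t-\mu_{i_t};\ \text{explores}],\qquad C_t^+=E[(V_t-\mu_{i_t})^+;\ \text{explores}].$$
The agent at step $t$ expects $\mu_1+S_t-C_t$. So IC is equivalent to $C_t\le S_t$ for all $t$, and nothing is lost by considering only schedules. The surplus is nondecreasing and at most $S^*=E\max_i\mathcal O_i-\mu_1$.

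The *price* of option $i\ge2$ is $d_i=\max(\mathcal O_1,\mu_2)-\mu_i$, and $d(A)=\sum_{i\in A}d_i$. Prices are nondecreasing in $i$. They satisfy $d_i\ge(\mathcal O_1-\mu_i)^+$ and $d_i\ge\mu_{i'}-\mu_i$ for all $i'\ge2$.

Fix $\eta\le1/10$ with $1/\eta$ an integer, and put $\xi=\eta^2$. The notation $O(\cdot)$ hides absolute constants, and $0/0$ means $0$. In Chapters 4 and 5, each prior is an explicit finite list of rational values and probabilities.

# Chapter 3

## 3.1 Example of Greedy Finishing Late

A policy is *greedy* if each agent spends as much surplus as possible, and never explores in one region while passing over another with a higher gain-to-cost ratio. The difficulty is that an agent can explore only one option in each realization. A realization that is put off still needs $N-1$ agents, however much surplus is then available.

**Theorem 3.1.1.** *Let $N\ge3$, $\mathcal O_1\sim\mathcal N(\frac1{3N},1)$, and $\mathcal O_2,\dots,\mathcal O_N\sim\mathcal N(0,1)$. Then $T^*=N+1$, attained by a deterministic policy that explores in order. Every greedy IC policy has time at least $2N-1$.*

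*Proof.* Time $N$ is impossible, since agent 2 would always explore and so expect $0<\mu_1$.

Split $(0,\infty)$ into intervals $I_2,\dots,I_{N+1}$ with equal values of $E[\mathcal O_1;\mathcal O_1\in I_t]$. Give agent $t$ option 1 if $\mathcal O_1\in I_t$. Otherwise give the next unexplored option, or option 2 if none remains. This finishes by agent $N+1$, and each of these agents expects $E\mathcal O_1^+/N\ge1/(N\sqrt{2\pi})>\mu_1$.

Now consider greedy and an agent $2\le t\le N$. An unexplored option remains in every realization, and IC forces the agent not to explore with positive probability. Choose $\theta_t>0$ so that, with positive probability, the agent does not explore and the best known value $V$ is at most $\theta_t$. The gain-to-cost ratio is infinite for $V\le0$, and is the strictly decreasing function $E(\mathcal O_2-V)^+/V$ for $V>0$. So this agent almost surely does not explore when $V>\theta_t$. On the positive-probability event $\mathcal O_1>\max_t\theta_t$, there are therefore $N-1$ options left after agent $N$. □

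Both hypotheses of Green's theorem hold in this example. His proof assumes that a policy with more surplus spends at least as much, but a policy may have surplus that it cannot spend.

## 3.2 Trading Time for Surplus

A step that costs too much can be shared among several agents.

**Lemma 3.2.1.** *Suppose a schedule has $C_t\le\lambda_tS_t$ with $\lambda_t\ge1$ at every step. Then a schedule with $\lceil\sum_t\lambda_t\rceil$ steps makes the same explorations and has $C\le S$ at every step. The same holds with $C^+$ in place of $C$.*

*Proof.* Let $\Lambda_t=\lambda_1+\dots+\lambda_t$ and draw $U$ uniformly from $[0,1)$. Number the new slots from 0. Perform step $t$ in slot $\lfloor\Lambda_{t-1}+U\lambda_t\rfloor$, and idle in all other slots. Consecutive arguments differ by $(1-U)\lambda_t+U\lambda_{t+1}\ge1$, so the slots are distinct and in order.

Fix a slot $n$ with $\Lambda_{t-1}\le n<\Lambda_t$, and let $\theta=\min(1,\Lambda_t-n)$. Only steps $t$ and $t+1$ can fall there, with probabilities $\theta/\lambda_t$ and $(1-\theta)/\lambda_{t+1}$. (Regard the step after the last as idle.) The slot's cost is thus at most $\theta S_t+(1-\theta)S_{t+1}$.

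Step $t-1$ certainly comes earlier. If $\theta<1$, step $t$ comes earlier with probability $1-\theta/\lambda_t\ge1-\theta$. So the slot's surplus is at least $\theta S_t+(1-\theta)S_{t+1}$. □

The *seed* is a first step that explores option 2 exactly when $\mathcal O_1<\mu_2$. It has $C^+=0$ and leaves surplus at least $\sigma$. After it, exploring option $i$ has $C^+\le S+Ed_i\le(1+Ed_i/\sigma)S$. Hence $T^*\le N+2+\sum_iEd_i/\sigma$, and for finite priors $\log T^*$ is polynomial in the input length.

**Lemma 3.2.2.** *There is a schedule, called the reference, that explores everything in $T\le(1+\eta)T^*+1/\eta+2$ steps, with $S_1=0$, $S_2\ge\sigma$, and $C_t^+\le S_t$ for all $t$. If $A_t$ is the set of options it explores before step $t$, then*
$$E\,d(A_t)\le2TS_t\qquad(1\le t\le T+1).\tag{1}$$

*Proof.* Take an optimal schedule and let $\nu_t=C_t^+-C_t$. Then $\nu_t\le\sigma$, and Jensen's inequality gives $\nu_t\le S_{t+1}-S_t$.

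Prepend the seed. The new surplus $S_t'$ is at least $\max(S_t,\sigma)$. The new positive cost is at most $C_t^++S_t'-S_t\le S_t'+\nu_t$. Apply Lemma 3.2.1 with $\lambda=1$ for the seed and $\lambda_t=1+\nu_t/\max(S_t,\sigma)$ afterwards. Steps with $S_t\ge\sigma/\eta$ have $\lambda_t\le1+\eta$. Over the other steps, the values $\lambda_t-1$ sum to at most $1/\eta+1$, by telescoping. This gives the bound on $T$.

Finally, $d_i\le(\mathcal O_1-\mu_i)^++(\mu_2-\mathcal O_1)^+$. So for $t\ge2$, each step before $t$ contributes at most $S_t+\sigma\le2S_t$ to $E\,d(A_t)$. For $t=1$ the set is empty. □

# Chapter 4

This chapter fixes a value $x$ of $\mathcal O_1$. Let $Y_i=(\mathcal O_i-x)^+$ for $i\ge2$, and let $\mathcal Y$ consist of 0 and all possible values of these variables.

## 4.1 Introducing Plans

Divide time into $Q$ *periods*, grouped into $K$ consecutive *stages*. Period $k$ has an integer capacity $\ell_k\ge1$.

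A *plan*, which may be randomized, first *sets aside* a set $A\subseteq\{2,\dots,N\}$. It then adaptively *requests* distinct options from $\{2,\dots,N\}\setminus A$, at most $\ell_k$ in period $k$, and learns their $Y_i$. At the end of stage $j$ it *announces* some $M_j\in\mathcal Y$, either 0 or at most the largest $Y_i$ it has seen. With $M_0=0$, a request for $i$ in stage $j$ is *charged* $(x+M_{j-1}-\mu_i)^+$.

Write $G_j=EM_j$, and $c_k$ for the expected total charge in period $k$. A plan is *complete* if it almost surely requests every option in $\{2,\dots,N\}\setminus A$.

A *tree plan* is a deterministic plan of the following kind.

- It has a set of *levels* $\mathcal L\subseteq\mathcal Y$ containing 0, and thresholds $0<H_1\le\dots\le H_K$ in $\mathcal L\cup\{\infty\}$. Write $[y]$ for the largest level not exceeding $y$.
- It requests options in *batches*, each within one period. The values in a *blind* batch are ignored. A *watched* batch in stage $j$ has outcome $[\max Y_i]$ if $\max Y_i<H_j$, and outcome *jackpot* otherwise. Its choices depend only on outcomes.
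- Before a jackpot, it announces levels no greater than the *current level*, which is the largest outcome so far (initially 0).
- After a jackpot in stage $j$, it uses only blind batches and announces $Z$ in every stage from $j$ on. Here $Z$ is the jackpot batch's maximum if exactly one member reaches $H_j$, and 0 otherwise. Requests in stages after $j$ are charged $Z+d_i$, which is at least the ordinary charge.

Set $Z=0$ when there is no jackpot. The plan has *size* $D$ if it has at most $D$ levels and at most $D$ batches on any path.

**Lemma 4.1.1.** *For fixed $Q,D,\zeta>0$, a list of tree plans can be computed in polynomial time such that every tree plan of size $D$ has a representative on the list. The representative has the same tree, batch sizes, $|A|$, and positive-probability paths. Its $G_j$, $c_k$ and $d(A)$ are within a factor $1+\zeta$ of the original's.*

*Proof.* There are polynomially many choices for everything except the contents of $A$ and the batches. Fix one. For each of these sets record its size and total price. For each batch record its total charge, unless that involves $Z$. For each watched batch also record the outcome probabilities and $EZ$.

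Insert options one at a time, each into a collection of sets no two of which lie on one path. (The set $A$ lies on every path.) Inserting an option updates every record by an affine map with nonnegative coefficients. For example, if $p$ is the sum of the non-jackpot probabilities, then $EZ$ becomes $P(Y_i<H_j)EZ+p\,E[Y_i;Y_i\ge H_j]$.

After each insertion, keep one assignment for each combination of exact sizes and cells of the other records. The cells form a geometric grid of ratio $1+\delta$, with a separate cell for 0. By induction, every assignment has a kept one whose records agree with its own within a factor $(1+\delta)^N$.

Each $G_j$ and $c_k$ is a polynomial in the records with nonnegative coefficients and degree at most $D+2$. So $\delta$ of order $\zeta/(ND)$ suffices. There are boundedly many records, and the nonzero ones have polynomially bounded logarithms. Hence polynomially many assignments are kept. □

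## 4.2 Batching a Plan

Fix a plan $\pi$, together with its random choices. Fix also $J$ levels, thresholds, and $\zeta\le1/4$. An option *jumps* if $[Y_i]$ exceeds the current level, and its *risk* is the probability of this.

The following procedure sets aside the same set as $\pi$, and runs $\pi$ on *surrogate* values $Y_i'$. When $\pi$ requests an option from an earlier batch, it is given that option's surrogate. When it announces $M_j$, the procedure announces $[M_j]$. When it requests a new option in period $k$, the procedure forms a watched batch:

1. Run $\pi$ forward hypothetically. Add each new option it requests to the batch, and answer with a *guess* drawn from the law of $Y_i$ conditioned on not jumping.
2. Close the batch when $\pi$ would leave the period, when the batch has $\lceil\zeta\ell_k/J\rceil$ members, or when another member would bring its total risk above $\zeta$. A first member with risk above $\zeta$ forms a batch alone, and needs no guess if its risk is 1.
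3. Request the batch. Let $Y_i'=Y_i$ for members that jump, and let $Y_i'$ be the guess for the others.

The actual run of $\pi$ makes the hypothetical requests up to and including the first that jumps. Later members of the batch are *wasted*. The procedure *stops* at a jackpot, or else after $D_0$ batches, which I call *truncation*. Options never batched receive fresh independent surrogates.

Before a jackpot, each batched surrogate $y$ has $[y]$ at most the current level, so the announcements are legal. Let $Y^*$ be the largest batched surrogate at a stop in stage $j$. At truncation, $Y^*<H_j$ and $[Y^*]$ may be announced. At a jackpot, $Y^*$ is the true maximum of the last batch.

**Lemma 4.2.1.** *For some $D_0$ depending only on $Q,J,\zeta$:*

*(a) The surrogates have the same joint law as the $Y_i$. Given everything drawn up to a stop, the unbatched surrogates remain independent with their prior laws.*

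*(b) Given its batch and its own value, a member is wasted with probability at most $\zeta$. At most $\zeta\ell_k$ requests are wasted in period $k$.*

*(c) Given a batch in stage $j$, $EZ\ge(1-\zeta)\sum_iE[Y_i;Y_i\ge H_j]$, summing over its members. Hence overall $EZ\ge(1-\zeta)E[Y^*;\text{jackpot}]$.*

*(d) Truncation has probability at most $\zeta^2$.*

*Proof.* (a) Regard $Y_i$ and its guess as drawn when $i$ joins a batch. Conditional on all earlier draws, $Y_i'$ has the law of $Y_i$.

(b) A member is wasted only if an earlier member jumps, and the earlier members have total risk at most $\zeta$. At most $J$ batches contain a jump. In period $k$, each wastes at most $\lceil\zeta\ell_k/J\rceil-1$ requests.

(c) Reaching $H_j$ is a jump. So for each member, the probability that another member reaches $H_j$ is at most $\zeta$.

(d) Consider batches with no jump. In each period, at most one is closed by the period's end, and at most $J/\zeta$ by size. One closed by risk has, together with its successor if there is one, total risk above $\zeta$. Every batch contains a jump with probability at least half its total risk, so the expected risk summed over all batches is at most $2J$. The expected number of batches is therefore at most $J+Q(1+J/\zeta)+1+4J/\zeta$. Apply Markov's inequality. □

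This procedure uses information that a tree plan does not have. That information is independent of the values not yet requested, so it serves only as randomness. Following Kuhn [1953], make each choice according to its conditional law given the *visible history* of earlier choices and outcomes, and draw all these choices in advance. The result is a mixture of tree plans with the same law of visible histories. It preserves capacities and completeness. It also preserves $G_j$ and $c_k$, provided that the choices after a jackpot are independent of $Z$ given the visible history up to it.

## 4.3 Approximating Plans

In the next two lemmas, $Q$ and $\gamma\in(0,1)$ are fixed. A *listed* plan is one from Lemma 4.1.1, for suitable $D$ and $\zeta$ depending only on $Q$ and $\gamma$. The first lemma has multiplicative error, so it is useful even when the surplus is tiny.

**Lemma 4.3.1.** *For every plan $\pi_0$ with capacities $\ell_k$, some mixture of listed plans with capacities $\lfloor(1+\gamma)\ell_k\rfloor$ has $G_j\ge G_j(\pi_0)/(1+\gamma)$ and $c_k\le c_k(\pi_0)$ for all $j,k$.*

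*Proof.* For weights $\beta_j,\alpha_k\ge0$, write $\mathrm{Rev}=\sum\beta_jG_j$ and $\mathrm{Cost}=\sum\alpha_kc_k$. Let $\Gamma$ be the maximum of $\mathrm{Rev}-\mathrm{Cost}$ over plans with capacities $\ell_k$, attained by $\pi$. By the separating hyperplane theorem, it suffices to find, for all weights, a listed plan within the enlarged capacities with
$$(1+\gamma)\mathrm{Rev}-\mathrm{Cost}\ge\Gamma.\tag{2}$$
Since the list is finite, continuity lets us assume every $\beta_j>0$. If $\Gamma=0$, the empty plan works.

Otherwise let $\zeta=\gamma/10$, $W_j=\sum_{j'\ge j}\beta_{j'}$, and $\delta_j=\zeta\Gamma/(KW_j)$. Let $H_j$ be the least element of $\mathcal Y\cup\{\infty\}$ that is at least $\Gamma/(\zeta W_j)$. The levels are the finite $H_j$, and the least element of $\mathcal Y$ (if any) in each interval $[m\delta_j,(m+1)\delta_j)$ with $0\le m\le K/\zeta^2$. Their number is bounded, and $y-[y]<\delta_j$ for all $y\in\mathcal Y$ below $H_j$.

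Batch $\pi$, making no requests after a stop. After truncation, announce $[Y^*]$ in all remaining stages.

Condition on the history up to a stop in stage $j$. The remaining revenue minus charges of $\pi$ has expectation at most $W_jY^*+\Gamma$. To see this, consider the plan that makes only $\pi$'s future requests for unbatched options, and repeats $\pi$'s announcement when it exceeds $Y^*$, announcing 0 otherwise. By Lemma 4.2.1(a) this is a plan on fresh values, so it is worth at most $\Gamma$. Its charges are no larger than $\pi$'s, and each remaining announcement is smaller by at most $Y^*$.

Let $\mathrm{Rev}'$ be the revenue the procedure would have if it announced $Y^*$ at a jackpot. Rounding loses at most $\sum_jW_j\delta_j=\zeta\Gamma$. Requests that are not wasted are charged no more than under $\pi$, and they account for at least a $1-\zeta$ fraction of Cost. Therefore
$$\mathrm{Rev}'-(1-\zeta)\mathrm{Cost}\ge\Gamma\bigl(1-\zeta-\zeta^2-P(\text{jackpot})\bigr).$$
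A jackpot contributes at least $W_jH_j\ge\Gamma/\zeta$, so $\Gamma P(\text{jackpot})\le\zeta\,\mathrm{Rev}'$. Also $\mathrm{Rev}\ge(1-\zeta)\mathrm{Rev}'$ by Lemma 4.2.1(c). Thus
$$\frac{1+\zeta}{1-\zeta}\,\mathrm{Rev}-(1-\zeta)\mathrm{Cost}\ge(1-2\zeta)\Gamma.$$
Some tree plan in the corresponding mixture satisfies this inequality. Its representative satisfies
$$\frac{(1+\zeta)^2}{1-\zeta}\,\mathrm{Rev}-(1-2\zeta)\mathrm{Cost}\ge(1-2\zeta)\Gamma.$$
Dividing by $1-2\zeta$ gives (2). The capacities follow from Lemma 4.2.1(b). □

The second lemma has additive error, but preserves completeness. Let $\bar Y=E\max_iY_i$ and $\Delta=(N-1)\bar Y+\sum_id_i$. No plan has expected total charge above $\Delta$.

**Lemma 4.3.2.** *Let $\pi$ be a complete plan with capacities $\ell_k$ that always announces the largest value it has seen. Some mixture of complete listed plans with capacities $\lfloor(1+\gamma)\ell_k\rfloor$ has the same law of $|A|$, at most twice the value of $E\,d(A)$, and*
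$$G_j\ge G_j(\pi)-\gamma\bar Y,\qquad c_k\le c_k(\pi)+\gamma\Delta\qquad\text{for all }j,k.$$

*Proof.* Let $\zeta=\gamma/(K+6)$. Let every threshold be the least element $H$ of $\mathcal Y\cup\{\infty\}$ that is at least $\bar Y/\zeta$. As before, choose boundedly many levels so that rounding a value below $H$ loses at most $\zeta\bar Y$. (If $\bar Y=0$, take $H=\infty$.) By Markov's inequality, after any history a future jackpot has probability at most $\zeta$.

Batch $\pi$. After a stop, finish its run on the surrogates, and request its remaining unbatched options in one blind batch per period. After truncation, announce 0. This procedure is complete and respects the enlarged capacities.

The blind batches after a jackpot may depend on $Z$. Replace them by an independent draw from their conditional law given the visible history, reweighted in proportion to $Z$. (Use the unweighted law if $Z$ vanishes.) This preserves the expectation of $Z$ times the number of requests in each period, as well as capacities and completeness. The procedure now corresponds to a mixture of tree plans.

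After a stop, $\pi$'s announcements have conditional mean at most $Y^*+\bar Y$. So $G_j$ loses at most $\zeta\bar Y$ to rounding and $\zeta^2(\bar Y/\zeta+\bar Y)$ to truncation. By Lemma 4.2.1(c), it loses at most $2\zeta\bar Y$ to jackpots.

Charges can exceed $\pi$'s in three ways.

- Wasted requests add at most $\zeta\Delta$.
- After a jackpot in stage $j$, consider the terms $d_i$, and the terms $M_{j-1}$ for the rest of that stage. These add at most $\zeta\sum_id_i+K\zeta(N-1)\bar Y\le K\zeta\Delta$.
- The terms $Z$ can be evaluated before the reweighting. If the option attaining $Z$ was not wasted, $\pi$ has seen it. Then $\pi$'s charge for each request in a later stage is at least $Z-(\mu_2-x)^+\ge Z-\bar Y$. On the other hand, Lemma 4.2.1(b,c) gives $E[Z;\text{that option is wasted}]\le2\zeta\bar Y$. So these terms add at most $3\zeta(N-1)\bar Y$.

Passing to representatives preserves $|A|$ and completeness. It changes $G_j$ by at most $\zeta\bar Y$, $c_k$ by at most $\zeta\Delta$, and $d(A)$ by a factor of at most 2. □

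# Chapter 5

From now on $G_j$ and $c_k$ are averaged over $x$. The *grid* consists of 0 and the powers of $1+\xi$ between a small multiple of $\sigma^2/S^*$ and a large multiple of $TS^*$. The multiples depend only on $\eta$, and the algorithm uses the upper bound on $T$ from Section 3.2. The grid has polynomial size.

## 5.1 Running Plans

A *window* consists of:

- A sequence of stages. Stage $j$ has $Q_j\le2/\xi^2$ periods of common capacity $\ell_j=\lfloor(1+\xi)2^{m_j}\rfloor$, where either $m_j=0$ or $Q_j\ge1/\xi^2$.
- A mixture of listed plans for each $x$, respecting these capacities.
- Grid numbers $g_j,b_j$, with $g_0=0$, such that $G_j\ge g_j$, and $c_k\le\ell_jb_j$ for each period $k$ of stage $j$.

With boundedly many stages, there are polynomially many choices of the numbers $Q_j,m_j,g_j,b_j$. For each choice, finding the mixtures is a linear program.

**Lemma 5.1.1.** *A window can be appended to any schedule that has reached surplus at least $a$. Stage $j$ then takes at most $(1+\xi)Q_j\ell_j$ steps, each satisfying $C^+\le\lambda S$ for*
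$$\lambda=1+\frac{\bigl((1+\xi)b_j-g_{j-1}\bigr)^+}{\max(a,g_{j-1})},\tag{3}$$
*whenever this is finite.*

*Proof.* Draw a plan and give each period $\ell_j$ steps, making its requests consecutively. If a requested option is already known, idle and report its value to the plan.

If $\ell_j=1$, each step has expected charge at most $b_j$. Otherwise add $\ell_j/\xi$ steps to the stage, and delay its start uniformly over $\{0,\dots,\ell_j/\xi-1\}$. Any $\ell_j/\xi$ consecutive steps meet at most $1/\xi+1$ periods. So each step has expected charge at most $(1+\xi)b_j$.

Throughout the stage, $V\ge x+M_{j-1}$, and
$$(V-\mu_i)^+\le(x+M_{j-1}-\mu_i)^++(V-x-M_{j-1}).$$
Taking expectations gives $C^+\le(1+\xi)b_j+S-g_{j-1}$. Finally, $S\ge\max(a,g_{j-1})$. □

The sum of $\lambda-1$ over steps is the *excess*. By Lemma 3.2.1, a sequence of windows yields an IC policy whose time is at most two more than its steps plus its excess.

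Two changes to a window will be needed. One is to explore an extra option $i$ when the drawn plan is empty. The other is to explore $i$ in place of a requested option that is already known. Either adds at most $d_i$ to the charge in the proof above. So changes of total expected price $e$ add at most $e/a$ to the excess.

The reference supplies plans as follows. Take consecutive intervals of its steps as stages. For a stage of $w_j$ steps, choose permitted $Q_j,m_j$ with $w_j\le Q_j2^{m_j}\le(1+\xi)w_j$. A window runs this stage in at most $(1+\xi)^3w_j$ steps.

The *copy* of these stages first simulates the earlier part of the reference, using the true $x$ and independent dummy values for the other options. It sets aside the options explored there. It then follows the reference on true values, sampling $\mathcal O_i$ given $Y_i$ where needed, and always announces the largest $Y_i$ it has requested. Let $s_j$ be the reference's surplus at the start of stage $j$, and $s_{j+1}$ its surplus at the end. The largest $Y_i$ overall is at most the largest before the copy plus the largest within it. So the copy has capacities $2^{m_j}$ and
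$$G_j\ge s_{j+1}-s_1,\qquad c_k\le2^{m_j}\max_{t\text{ in stage }j}S_t.\tag{4}$$
From here on, $S_t$ always denotes the surplus of the reference.

## 5.2 Climbing

A *climb* from $a$ to $y$ is a sequence of windows that raises a guaranteed surplus of $a$ to at least $y$. Each window replaces the guarantee $a'$ by the larger of $a'$ and its last $g_j$. The climb has *participation* $p$ if each of its mixtures puts weight at least $1-p$ on the empty plan. Its *weight* is its number of steps plus $1/\eta$ times its excess.

**Lemma 5.2.1.** *Given $p$ and grid numbers $a,y$, a minimum-weight climb among those with at most $1/\xi^2$ stages per window can be found in polynomial time. Suppose $t<t'$ and $q\in[\eta\sigma/(6S^*),\,p]$ satisfy $qS_t\le a$ and $y\le qS_{t'}/5$. Then such a climb exists, with weight at most*
$$\Bigl(1+O(\eta)+O\Bigl(\frac{qS_t}{\eta a}\Bigr)\Bigr)(t'-t).$$

*Proof.* Finding the climb is a shortest path problem, with grid numbers as vertices and feasible windows as edges.

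For the bound, cut steps $t,\dots,t'-1$ into stages. Each stage continues as long as the surplus is at most $1+\xi$ times its starting value. Group the stages into windows of $K=1/\xi^2$. The first window instead has a uniformly random length in $\{1,\dots,K\}$, and the last may be short.

For each window, use its copy with probability $q$, replacing the copy by the mixture from Lemma 4.3.1 with $\gamma=\xi$. By (4), the grid numbers can be chosen with
$$g_j\ge q\bigl((1-2\xi)s_{j+1}-s_1\bigr),\qquad b_j\le(1+\xi)^2qs_j.$$

Every window starts with a guarantee $a'\ge qs_1/3$. The first starts with at least $qs_1$, so it ends with at least $q(1-2\xi)/2$ times the next window's $s_1$. Any later window with a successor spans growth by a factor of at least $(1+\xi)^K\ge1/\xi$, so its last $g_j$ suffices. It follows that
$$\max(a',g_{j-1})\ge(3a'+g_{j-1})/4\ge qs_j/5.$$
This also holds at the end of the last window, so the climb reaches $y$.

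The numerator in (3) is at most $O(\xi)qs_j+qs_1$. In the first window, then, $\lambda-1\le O(\xi)+qS_t/a$. In stage $j$ of a later window, $\lambda-1\le O(\xi)+5(1+\xi)^{-(j-1)}$. A given stage occupies each position in a later window with probability at most $1/K$. So the last term has mean $O(1/(\xi K))=O(\xi)$.

For some length of the first window, the excess is therefore $O(\xi+qS_t/a)(t'-t)$. There are at most $(1+\xi)^3(t'-t)$ steps. □

## 5.3 A Nearly Optimal Policy

Climbs build surplus but may leave many options unexplored, which was greedy's mistake in Section 3.1. Complete plans avoid this, but Lemma 4.3.2 is accurate only while the surplus stays within a bounded factor of $S^*$.

The remedy is to find the last short interval in which the reference's surplus grows sharply. After it, the remaining growth is bounded. Before it, scaled-down copies of that interval can multiply the surplus in very little time. This allows each early climb to use only a small fraction of the realizations, while the rest explore cheap options.

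**Theorem 5.3.1.** *Fix $\varepsilon>0$. Given independent, finitely supported rational priors with $\mu_1>\mu_2\ge\dots\ge\mu_N$ and $P(\mathcal O_1<\mu_2)>0$, one can compute in polynomial time a randomized IC policy with time at most $(1+\varepsilon)T^*$. Each recommendation is computable in polynomial time from the history and the policy's random draws.*

*Proof.* If $N\le\eta^{-3}$, first test each time up to $\eta^{-3}$ exactly. There are polynomially many histories of that length, and feasibility is a linear program in the probabilities of history–recommendation pairs. Since $T^*\ge N$, we may now assume $T^*>\eta^{-3}$. The reference is IC, so $\eta^{-3}\le T\le(1+O(\eta))T^*$.

*The schedule.* Its parameters are:

- an integer $0\le R\le1/\eta$ and a power of two $L$;
- positive grid numbers $y_1,\dots,y_R,a_2,\dots,a_{R+1},a$, together with $a_1=0$;
- a *final window* with boundedly many stages, all of whose plans are complete and have $|A|\le RL$.

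After learning $x$, draw a uniform *label* from $\{1,\dots,1/\eta\}$. Draw the final window's plan, and hence its set $A$. Put $h=(\lfloor|A|/L\rfloor-2)^+$. Split options $2,\dots,hL+1$ into $h$ consecutive groups of $L$, assigned in order to rounds $R-h+1,\dots,R$. Then proceed as follows.

1. In each round $r=1,\dots,R$, run the climb from $a_r$ to $y_r$ with participation $\eta$, using nonempty plans only if the label is $r$. Pad it with idle steps to length at least $L$. If the label is not $r$, explore the round's group, if any, in the first $L$ steps. Then run the climb from $y_r$ to $a_{r+1}$ with participation 1.
2. Run the climb from $a_{R+1}$ to $a$ with participation 1.
3. Let $F$ be the union of the groups not skipped in part 1. Run the final window. Whenever it requests a member of $F$, explore the next unused member of $A\setminus F$ instead.
4. Explore the rest of $A\setminus F$ in $4L$ more steps.

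Since $|F|\le|A|$, part 3 has enough substitutes. It leaves $|A|-|F|<4L$ members of $A\setminus F$ unused. So everything is explored.

Beyond the excess of the windows, the groups and the members of $A\setminus F$ add at most
$$\sum_r\frac{E[\text{price of round }r\text{'s group}]}{a_r}+\frac{E\,d(A)}{a}.\tag{5}$$
Round 1 never has a group, so this is finite.

*The algorithm.* Enumerate the numerical parameters, for which there are polynomially many choices. For each choice, compute the climbs by Lemma 5.2.1. Choose the final window's mixtures to minimize (5), which is a linear program. Keep the schedule with the fewest steps plus excess, and apply Lemma 3.2.1.

The resulting policy is exactly IC. Each request in a tree has a fixed position, shifted by a uniform delay. So the $\lambda_t$ are piecewise constant with polynomially many pieces, and the policy can be stored and run in polynomial time per recommendation. It remains to exhibit parameters with steps plus excess at most $(1+O(\eta))T$.

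*Choosing the parameters.* Call a pair $1\le v<u\le T+1$ a *spurt* if $u-v\le\eta^3T$ and $S_u\ge\eta^{-3}S_v$. The pair $(1,2)$ is one. Fix a spurt with $u$ largest. The interval $[u,T+1]$ is covered by at most $2\eta^{-3}$ intervals of length at most $\eta^3T$, none of them a spurt. Hence
$$S^*\le\kappa S_u,\qquad\kappa:=(\eta^{-3})^{2\eta^{-3}}.$$

Choose $\eta T\le L<2\eta T$ and $R=\lceil(v-1)/L\rceil$. Let $t_r=\max(1,v-(R+1-r)L)$, so that $t_1=1$ and $t_{R+1}=v$. Rounding each down to the grid, set
$$y_r\approx\frac{\eta S_{t_{r+1}}}5,\qquad a_{r+1}\approx\frac{y_rS_u}{5S_v},\qquad a\approx\frac{S_u}5.$$
(If $v=1$ then $R=0$, so there is no division by zero.) For every $r$,
$$a_r\ge\frac{S_{t_r}}{30\eta^2}\ge S_{t_r}.\tag{6}$$

*The climbs.* For the first climb of round $r$, apply Lemma 5.2.1 to $(t_r,t_{r+1})$ with $q=\eta$. By (6), its weight is at most $(1+O(\eta))L$. So it has at most $(1+O(\eta))L$ steps even after padding, and excess $O(\eta)L$.

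For the second climb, apply the lemma to $(v,u)$ with $q=y_r/S_v$. For part 2, apply it to $(v,u)$ with $q=1$. Each of these $R+1$ climbs has weight $O((u-v)/\eta)=O(\eta^2T)$. Since $RL<v+L$, all the climbs together contribute at most $v+O(\eta T)$.

*The final window.* Let steps $v,\dots,u-1$ be its first stage, and cut steps $u,\dots,T$ into stages as in Lemma 5.2.1. There are at most $2+\log_{1+\xi}\kappa$ stages. So the number of periods has a bound $Q$ depending only on $\eta$.

For each $x$, the copy of these stages is complete and sets aside at most $v-1\le RL$ options. Apply Lemma 4.3.2 with $\gamma=\xi/(\kappa Q)$. Averaged over $x$, $\bar Y$ equals $S^*$, and $\Delta$ is at most $3TS^*$ by (1) and $N-1\le T$. Also $S_v\le\xi S_u$ and $\gamma S^*\le\xi S_u$. By (4), we can take
$$g_j\ge(1-3\xi)s_{j+1},\qquad b_j\le(1+\xi)^2\max(s_j,S_u)+4\gamma TS^*/\ell_j.$$

Now use (3) with $a\ge S_u/6$. The last term of $b_j$ adds $O(Q_j\gamma\kappa T)$ to the excess, which sums to $O(\xi T)$. The remaining excess is $O(u-v)$ in the first stage and $O(\xi)$ per step afterwards. So the final window contributes at most $T-v+O(\eta T)$. Part 4 adds $4L=O(\eta T)$ steps.

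*The extra excess.* By (1) and Lemma 4.3.2, $E\,d(A)\le4TS_v$. So the last term of (5) is $O(\eta^3T)$.

The other terms depend only on the joint law of $x$ and $|A|$, which is that of $x$ and $|A_v|$ in the reference. Consider a run of the reference in which round $r$ has a group. With $n=(r-R+h)L$, this group lies within options $2,\dots,n+1$. Since at most one option is explored per step,
$$|A_{t_r}|\ge|A_v|-(R+1-r)L\ge(h+2)L-(R+1-r)L=n+L.$$
So $A_{t_r}$ contains at least $L$ options with index above $n+1$. Each has a price at least that of any member of the group. The group's price is therefore at most $d(A_{t_r})$. By (1) and (6), round $r$ contributes at most $60\eta^2T$ to (5), and all rounds together at most $60\eta T$.

The total is $(1+O(\eta))T$, so the policy has time at most $(1+O(\eta))T^*$. Take $\eta$ to be a small enough multiple of $\varepsilon$. □

# Chapter 6

## 6.1 Future Work

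Theorem 5.3.1 gives an approximation, and I do not know the complexity of computing $T^*$ exactly. The running time is also far from practical. A scheme polynomial in $1/\varepsilon$, or a simple rule with a small constant ratio, would be valuable. Finally, the proof pools all recommendations to an agent into one constraint. An extension to ex-interim incentives would have to account for each recommended option separately.

# Appendix A

Priors with infinite support, including Green's continuous priors, can be replaced by finite approximations at the expense of five more agents.

**Theorem A.0.1.** *Take any priors satisfying Section 2.1, and $0<\gamma\le1/5$. Let $\tilde{\mathcal O}_i$ have finitely supported rational priors, with the pairs $(\mathcal O_i,\tilde{\mathcal O}_i)$ independent and*
$$\delta:=\sum_iE|\mathcal O_i-\tilde{\mathcal O}_i|<\min(\gamma\sigma/4,\ \mu_1-\mu_2).$$
*Then Theorem 5.3.1, applied to the $\tilde{\mathcal O}_i$ with $\varepsilon=\gamma$, yields an IC policy for the original priors with time at most $(1+\gamma)^3T^*+5$.*

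*Proof.* In the approximating instance, option 1 is still strictly best, and $\tilde\sigma\ge\sigma-\delta\ge\sigma/2$. An IC policy of time $T'$ for either instance can be run on the other, by sampling each coupled value given the observed one. It then has $C_t\le S_t+2\delta$.

Prepending the seed lowers no step's expected utility, and makes the surplus at least $\sigma/2$. So $C_t\le(1+\gamma)S_t$, and Lemma 3.2.1 gives an IC policy with time at most $(1+\gamma)T'+2$. Apply this once in each direction, with Theorem 5.3.1 in between. □

# Bibliography

Gal Bahar, Omer Ben-Porat, Kevin Leyton-Brown, and Moshe Tennenholtz. Fiduciary bandits. In *ICML*, 2020.

Anand Bhalgat, Ashish Goel, and Sanjeev Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

Robert Carr and Santosh Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

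Lee Cohen and Yishay Mansour. Optimal algorithm for Bayesian incentive-compatible exploration. In *ACM EC*, 2019.

Hao Fu, Jian Li, and Pan Xu. A PTAS for a class of stochastic dynamic programs. In *ICALP*, 2018.

Perry Green. *Good Advice Costs Nothing and it's Worth the Price: Incentive Compatible Recommendation Mechanisms for Exploring Unknown Options*. Bachelor's thesis, Harvard College, 2014.

Dorit Hochbaum and Wolfgang Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

Ilan Kremer, Yishay Mansour, and Motty Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122(5), 2014.

Harold Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

Jian Li and Wen Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

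Yishay Mansour, Aleksandrs Slivkins, and Vasilis Syrgkanis. Bayesian incentive-compatible bandit exploration. In *ACM EC*, 2015.

Mark Sellke and Aleksandrs Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. In *ACM EC*, 2021.

Gerhard Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1), 2000.
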